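# Amortized Projections: Projected-Gradient Rates for Convex Problems from Õ(d) Linear Minimizations in Total

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex minimization over a compact convex set in $\mathbb R^d$ that is accessible only through an ordinary linear minimization oracle (LMO). We attain the gradient complexity of optimal projection-based methods with $O(d\mathcal L)$ LMO calls **for the entire run**, where $\mathcal L$ is logarithmic in the dimension, the inverse accuracy and the problem scales. The gradient count depends on a known bound on the initial distance to a solution. It does not depend on the diameter or the dimension, and every gradient query is feasible.

The result covers globally smooth objectives, with or without strong convexity, and Lipschitz objectives. The convex rates extend, in expectation, to stochastic gradients of bounded variance. The same LMO count suffices for Lipschitz monotone variational inequalities whose operator is defined on all of $\mathbb R^d$. For deterministic minimization methods, this count is worst-case optimal up to the factor $\mathcal L$. By contrast, reproducing $K$ exact steps of Broximal Gradient Descent can require $K(d-1)$ calls. Our bounds concern oracle calls, not running time.

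## 1 Introduction

Consider the problem
$$
f_\star=\min_{x\in\mathcal X}f(x),
$$
where $f$ is convex and $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $D$. Suppose we know a feasible point within distance $R$ of a solution. For an $L$-smooth objective, the available guarantees depend strongly on how $\mathcal X$ is accessed.

**(i) Projection oracle.** Accelerated projected gradient descent reaches accuracy $\varepsilon$ in $O(\sqrt{LR^2/\varepsilon})$ iterations. Each iteration solves a quadratic problem over $\mathcal X$.

**(ii) Linear minimization oracle.** An LMO returns a point of $\arg\min_{v\in\mathcal X}\langle g,v\rangle$. This is often much cheaper, but the Frank–Wolfe method takes $O(LD^2/\varepsilon)$ iterations (Frank and Wolfe, 1956; Jaggi, 2013).

**(iii) Local linear oracle.** Broximal Gradient Descent (BroxGD) takes the step
$$
x_{k+1}\in\arg\min_{z\in\mathcal X\cap\mathbb B(x_k,t_k)}\langle\nabla f(x_k),z\rangle .
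$$
Richtárik, Gruntkowska and Li (2026) show that it matches the diameter-free rates of projected gradient descent. They propose to implement the local oracle through repeated LMO calls, but give no bound on the number of calls.

This leads to our question: *how many ordinary LMO calls does it take to obtain the rates of projection-based methods?*

### 1.1 From exact to amortized projections

A cutting-plane method approximates one projection with $\tilde O(d)$ LMO calls, so $K$ iterations cost $\tilde O(Kd)$. We show that the factor $K$ can be removed. A whole run needs about as many LMO calls as a single projection.

Convergence proofs use a projection $z=\operatorname{Proj}_{\mathcal X}(c)$ through the inequality $\langle c-z,u-z\rangle\le0$, valid for all $u\in\mathcal X$. They then sum these inequalities and average the iterates. We therefore ask only for the summed inequality and for feasibility of the averages.

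Fix positive weights $A_0$, $a_k$, $\gamma_k$, and put $A_k=A_{k-1}+a_k$. In round $k=1,\dots,K$, an outer method submits a *request* $c_k$ and receives an *answer* $z_k$. Define
$$
\boxed{\;x_k=\frac{A_{k-1}x_{k-1}+a_kz_k}{A_k},\qquad
\mathcal E(u)=\sum_{k=1}^K\gamma_k\langle c_k-z_k,u-z_k\rangle .\;}\tag{1}
$$
We call the answers *amortized projections* if every $x_k$ lies in $\mathcal X$ and $\max_{u\in\mathcal X}\mathcal E(u)$ stays within a prescribed budget.

### 1.2 Related work

Conditional gradient sliding attains the optimal gradient count for smooth objectives with $O(LD^2/\varepsilon)$ LMO calls (Lan and Zhou, 2016). For Lipschitz objectives, Thekumparampil et al. (2020) use $O(\varepsilon^{-2})$ calls to each oracle. The smooth LMO bound cannot be improved when $d$ exceeds $LD^2/\varepsilon$ (Jaggi, 2013; Lan, 2013). We improve it when $d\mathcal L\ll LD^2/\varepsilon$.

Cutting-plane methods trade dependence on accuracy for dependence on dimension (Lee et al., 2015). In the LMO model, the recent preprint arXiv:2612.41315 obtains $\tilde O(d)$ first-order calls and $\tilde O(d^2)$ LMO calls.

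Local linear oracles go back to Ferris and Zavriev (1996). Garber and Hazan (2016) implement a relaxed version on polytopes, at the price of a geometric factor in the rate. Richtárik and Mahran (2026) show that the exact local step, with radius at most the Polyak radius, is a projection onto $\mathcal X$ intersected with a half-space.

### 1.3 Closely related work

Our geometric tool is the universal barrier of a growing inner approximation. Dong et al. (2022) use this tool for decomposable problems with separation oracles, and the principle that a new point lowers the barrier by a constant comes from that line of work. Gatmiry and Mhammedi (2023) reuse a barrier Hessian near a landmark, as we do, but their barrier for $\mathcal X$ is given in advance.

Our outer methods are known. We use gradient extrapolation (Lan and Zhou, 2018; see also Cutkosky, 2019; Joulani et al., 2020) and the method of Popov (1980). Splitting a round into averaged substeps is in the spirit of sliding.

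The new ingredients are a single potential that pays for all LMO calls across rounds, the joint verification of many rounds by one call, and a correction for the sampling bias that this verification creates.

## 2 Summary of contributions

**Table 1.** Oracle calls needed for accuracy $\varepsilon$, up to absolute constants. The constant $M$ measures nonsmoothness and $\sigma^2$ bounds the gradient variance. The logarithm $\mathcal L$ is defined in (3).

| Method or regime | Gradient or operator calls | Calls to $\mathcal X$ |
|---|---|---|
| **A. Smooth convex objectives** | | |
| Frank–Wolfe | $LD^2/\varepsilon$ | $LD^2/\varepsilon$ LMO |
| BroxGD | $LR^2/\varepsilon$ | $LR^2/\varepsilon$ local |
| Conditional gradient sliding | $\sqrt{LR^2/\varepsilon}$ | $LD^2/\varepsilon$ LMO |
| Projections by cutting planes | $\sqrt{LR^2/\varepsilon}$ | $\tilde O(d\sqrt{LR^2/\varepsilon})$ LMO |
| arXiv:2612.41315 | $\tilde O(d)$ | $\tilde O(d^2)$ LMO |
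| **Theorem 3.2(i)** | $\sqrt{LR^2/\varepsilon}$ | $d\mathcal L$ LMO |
| **B. Further regimes** | | |
| Lipschitz, **Theorem 3.2(i)** | $M^2R^2/\varepsilon^2$ | $d\mathcal L$ LMO |
| Smooth, strongly convex, **Theorem 3.2(ii)** | $\sqrt{L/\mu}\,\log(2LR^2/\varepsilon)$ | $d\mathcal L$ LMO |
| Stochastic, in expectation, **Theorem 3.3** | $\sqrt{LR^2/\varepsilon}+(M^2+\sigma^2)R^2/\varepsilon^2$ | $d\mathcal L$ LMO |
| Monotone operators, **Theorem 3.4** | $LR^2/\varepsilon$ | $d\mathcal L$ LMO |

▷ **A general reduction.** Theorem 3.1 supplies amortized projections to any deterministic method for which $\max_u\mathcal E(u)$ is bounded below. It at most doubles the number of rounds. It needs no interior ball, polyhedral structure or curvature of $\mathcal X$.

▷ **Optimal rates without a trade-off.** Our gradient counts for minimization match the dimension-free lower bounds that hold even with free projections (Nemirovski and Yudin, 1983). The LMO count stays $O(d\mathcal L)$ however many gradients are used.

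▷ **Stochastic convergence without an error floor.** The stochastic BroxGD bounds of Richtárik, Gruntkowska and Li contain a non-vanishing heterogeneity term. Theorem 3.3 attains the optimal stochastic rate of Lan (2012) using only the global LMO.

▷ **Lower bounds.** Linear dependence on $d$ is necessary for deterministic methods, and exact deterministic simulation of BroxGD cannot be amortized (Proposition 3.5).

## 3 Theory

**Assumption 3.1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, has diameter $D$, and is accessed through an exact LMO. We are given $x_{\rm in}\in\mathcal X$ and $R>0$.

For a fixed subgradient selection $\nabla f$, write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

**Assumption 3.2.** The function $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x_\star$ over $\mathcal X$ with $\|x_\star-x_{\rm in}\|\le R$. For known $L,M\ge0$,
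$$
\|\nabla f(x)-\nabla f(y)\|^2\le 2L\,D_f(x,y)+M^2\qquad(x,y\in\mathcal X).\tag{2}
$$
We know $V>0$ such that $V\ge LR^2$ and $f-f_\star\le V$ on $\mathcal X\cap\mathbb B(x_{\rm in},R)$.

Condition (2) holds with $M=0$ if $f$ is $L$-smooth on $\mathbb R^d$. It holds with $L=0$ and $M=2G$ if the subgradients on $\mathcal X$ have norm at most $G$. For $0<\varepsilon\le V$, set
$$
\mathcal L=\log\frac{2d\,(1+D/R)\,V}{\varepsilon}.\tag{3}
$$
The algorithms do not need to know $D$.

### 3.1 Computing amortized projections

Let $\rho=1/100$ and $\omega=\rho^2/8$, and write $\|s\|_H^2=s^\top Hs$. The procedure has a scale parameter $\beta>0$ and an integer parameter $m\ge0$.

**Initialization.** With $2d$ LMO calls, Lemma A.1 finds the affine hull of $\mathcal X$, of dimension $n$, and an $n$-dimensional polytope $Q\subseteq\mathcal X$. It also gives a number $\theta\in[(1+D/R)^{-1},1]$ and a point $x_0$ in the relative interior of $Q$ with $\|x_0-x_{\rm in}\|\le R$.

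The case $n=0$ is trivial. Otherwise we identify the affine hull with $\mathbb R^n$, and project gradients and operator values onto its direction space. This preserves all our assumptions.

**Model.** The universal barrier of $Q$ is, up to an additive constant,
$$
\varphi_Q(x)=\ln\int_{\mathbb R^n}\exp\Big(-\max_{v\in Q}\langle w,v-x\rangle\Big)\,dw .
$$
To *anchor* at $x$, set $\bar x=x$ and $\Sigma=\nabla^2\varphi_Q(\bar x)$. Choose any vector $p$ and symmetric matrix $H$ with
$$
4\Sigma\preceq H\preceq9\Sigma,\qquad\|p-\nabla\varphi_Q(\bar x)\|_{\Sigma^{-1}}\le\rho/4,\tag{4}
$$
and put $P(x)=\langle p,x-\bar x\rangle+\frac12\|x-\bar x\|_H^2$. Since $Q$ is known, this uses no oracle calls.

**Substep.** Round $k$ moves a state $(A,x)$ from $(A_{k-1},x_{k-1})$ to $(A_k,x_k)$, and $z_k$ is then determined by (1). While $A<A_k$, let
$$
\kappa=\frac{\gamma_kA}{a_k\beta},\qquad
\bar\eta=\min\Big\{1,\frac{A_k-A}{A}\Big\},
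$$
$$
s(\eta)=\big(H+\kappa(1+1/\eta)I\big)^{-1}\big(\kappa(c_k-x)-\nabla P(x)\big).\tag{5}
$$
Take the largest $\eta\in\{\bar\eta,\bar\eta/2,\bar\eta/4,\dots\}$ with $\|s(\eta)\|_H\le\rho$, and set
$$
A^+=(1+\eta)A,\qquad x^+=x+s(\eta),\qquad q=\nabla P(x^+).
$$
Call a round *easy* if its first substep reaches $A_k$ and satisfies $\|x^+-\bar x\|_H\le\rho$.

**Test and cut.** To *test* a list of consecutive substeps $j$, use one LMO call to find $v\in\arg\max_{v\in\mathcal X}\langle\sum_j\eta_jq_j,v\rangle$. Accept the substeps if
$$
\sum_j\eta_j\big(\langle q_j,v-x_j^+\rangle-12n\big)\le0 .\tag{6}
$$
Otherwise perform a *cut*: discard these substeps, replace $Q$ by $\operatorname{conv}(Q\cup\{v\})$, and anchor at the restored point $x$. An empty list is accepted.

> **Algorithm 1 (Amortized projections).** Anchor at $x_0$. Repeat the following *epoch* until round $K$ is complete.
>
> 1. **Speculate.** While the next round is easy and is not round $K$, execute it without a test and pass its answer to the outer method. Execute at most $m$ rounds in this way.
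> 2. **Verify.** Test these substeps jointly. If the test fails, cut, restore the outer method to its state at the start of the epoch, and end the epoch.
> 3. **Advance.** Execute the next round, testing each substep separately and cutting after each failure. Anchor again whenever an accepted substep ends with $\|x-\bar x\|_H>\rho$. Pass the answer to the outer method.

Define
$$
\Lambda=\log_2(A_K/A_0),\qquad N=12n\Lambda+n\ln(2n/\theta)+1 .
$$

**Theorem 3.1 (Amortized projections).** Let Assumption 3.1 hold. Consider a deterministic outer method whose request $c_k$ is a function of $z_1,\dots,z_{k-1}$. Suppose that, for some $B>0$, every answer sequence with $x_1,\dots,x_K\in\mathcal X$ satisfies $\max_{u\in\mathcal X}\mathcal E(u)\ge-B$.

Run Algorithm 1 with $\beta=B/N$ and $m=\lfloor\omega K/(2N)\rfloor$. It executes at most $2K$ rounds, including discarded ones, and makes $2d+O(N)$ LMO calls. Every point $x_k$ that it generates lies in $\mathcal X$, and
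$$
\mathcal E(u)\le B\qquad\text{for all }u\in\mathcal X .
$$

The reason is as follows. A substep $s$ contributes at most $\beta\big(\eta\langle q,u-x^+\rangle-\langle q,s\rangle\big)$ to $\mathcal E(u)$. The test controls the first term, and the second telescopes into a change of the barrier. Each cut lowers the barrier by a constant, so it makes the bound on $\mathcal E$ more negative. But $\mathcal E$ cannot be very negative: in minimization, that would produce a feasible point with value below $f_\star$. The convergence proof of the outer method thus also bounds the number of LMO calls.

### 3.2 Exact gradients

Given $\mu\ge0$, set $\gamma_k=1+\mu(A_{k-1}-A_0)$. Start from $y_0=x_0$ and $g_0=\nabla f(x_0)$. Round $k$ of the outer method is
$$
\begin{aligned}
&c_k=y_{k-1}-\tfrac{a_k}{\gamma_k}g_{k-1},\qquad\text{receive }z_k\text{ and }x_k,\qquad g_k=\nabla f(x_k),\\
&\delta_k=\tfrac{a_k}{\gamma_k}(g_k-g_{k-1}),\qquad
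y_k=\frac{\gamma_k(z_k-\delta_k)+\mu a_kx_k}{\gamma_{k+1}} .
\end{aligned}\tag{7}
$$
We take $\mu=0$ except in part (ii) below. The weights are specified in Appendix B.

**Theorem 3.2 (Exact gradients).** Let Assumptions 3.1 and 3.2 hold, and let $0<\varepsilon\le V$. Method (7) with Algorithm 1 returns $x_K\in\mathcal X$ with $f(x_K)-f_\star\le\varepsilon$. It makes $O(d\mathcal L)$ LMO calls and at most $2K+1$ gradient calls, all at points of $\mathcal X$. The number of rounds is as follows.

(i) **Convex objectives.**
$$K=1+\big\lfloor 8\sqrt{LR^2/\varepsilon}+256M^2R^2/\varepsilon^2\big\rfloor .$$

(ii) **Smooth strongly convex objectives.** If $M=0$, $f$ is $\mu$-strongly convex on $\mathcal X$ with known $0<\mu\le L$, and $\varepsilon\le LR^2$, then
$$K\le2+\sqrt{L/\mu}\,\log_2(8LR^2/\varepsilon).$$

### 3.3 Stochastic gradients

Now let a query at $x$ return a random vector $g$ such that, conditionally on the past,
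$$\mathbb E\,g=\nabla f(x),\qquad\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2,$$
with $\sigma$ known.

Whether an epoch is kept depends on its samples, so the retained samples are biased. We remove the bias with a trust region and a second round of sampling. Run (7) with $\mu=0$ and sampled $g_k$. Let $\bar y$ be the value of $y$ at the start of an epoch, and let $t=R/\sqrt N$. This is the fixed-horizon radius of BroxGD for horizon $N$. Make two changes to Algorithm 1.

**(a)** In Step 1, also stop before any round whose answer would satisfy $\|z_k-\bar y\|>t$.

**(b)** After Step 3, let $J$ be the set of rounds executed in Step 1. Draw a fresh sample $g_k'$ at $x_k$ for each $k\in J$, and replace the current $y$ by
$$
\bar y^+=\tfrac12\Big(\bar y+y-\sum_{k\in J}a_k(g_k'-g_k)\Big).\tag{8}
$$
The half-step toward $\bar y$ is the relaxation also used in Lookahead (Zhang et al., 2019).

**Theorem 3.3 (Stochastic gradients).** Let Assumptions 3.1 and 3.2 hold with the stochastic oracle above, and let $0<\varepsilon\le V$. The modified method queries only points of $\mathcal X$ and returns $x_K\in\mathcal X$ with $\mathbb E f(x_K)-f_\star\le\varepsilon$. In expectation, it makes $O(d\mathcal L)$ LMO calls and
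$$
O\Big(1+\sqrt{\frac{LR^2}{\varepsilon}}+\frac{(M^2+\sigma^2)R^2}{\varepsilon^2}\Big)
$$
stochastic gradient calls.

### 3.4 Monotone operators

**Theorem 3.4 (Variational inequalities).** Let Assumption 3.1 hold, and let $F:\mathbb R^d\to\mathbb R^d$ be monotone and $L$-Lipschitz, with $L>0$ known. Suppose that some $x_\star\in\mathcal X\cap\mathbb B(x_{\rm in},R)$ satisfies $\langle F(x_\star),x-x_\star\rangle\ge0$ for all $x\in\mathcal X$. Put $V=\max\{LR^2,R\|F(x_{\rm in})\|\}$ and let $0<\varepsilon\le LR^2$.

Then $O(LR^2/\varepsilon)$ evaluations of $F$ and $O(d\mathcal L)$ LMO calls suffice to find $x_K\in\mathcal X$ with
$$
\langle F(u),x_K-u\rangle\le\varepsilon\qquad\text{for all }u\in\mathcal X\cap\mathbb B(x_{\rm in},R).
$$
Here $F$ may be evaluated outside $\mathcal X$.

### 3.5 Lower bounds and computational scope

**Proposition 3.5 (Lower bounds).** Consider deterministic methods that are correct for every admissible set and every valid LMO, and that know $f$ completely.

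(i) Reaching accuracy $\varepsilon<LR^2/4$ can require more than $d/2$ LMO calls. This holds even for an isotropic quadratic, with $D\le\sqrt{2d}\,R$ and $V=2LR^2$.

(ii) For $d\ge3$, computing the first $K$ iterates of constant-radius BroxGD exactly can require $K(d-1)$ LMO calls.

Part (i) is the sparsity argument of Jaggi (2013) and Lan (2013). We do not close the logarithmic gap between it and our upper bounds.

Apart from linear algebra, Algorithm 1 must produce the estimates (4). These are constant-accuracy estimates of the mean and covariance of an explicit log-concave density, a standard sampling task (Lovász and Vempala, 2007). We do not analyze its arithmetic cost. Our absolute constants are large and have not been optimized. With exact gradients and $K\gg d$, cutting-plane methods use fewer gradients than the dimension-free bounds above.

## 4 Conclusions

For the convex problems considered here, the diameter-free guarantees that motivate local linear oracles are available from the ordinary LMO, together with acceleration and optimal sample complexity. The total price is $O(d\mathcal L)$ calls. The main remaining question is whether a cheaper potential than the universal barrier can make this approach practical.

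# Appendix

## A Shared geometric tools

We use two published facts. Write $\|\cdot\|_x$ for the norm induced by $\nabla^2\varphi_Q(x)$, and $\|\cdot\|_x^*$ for its dual.

**(F1)** The function $\varphi_Q$ is an $n$-self-concordant barrier for $Q$ (Nesterov and Nemirovskii, 1994; Lee and Yue, 2021). In particular, $\|\nabla\varphi_Q(x)\|_x^*\le\sqrt n$. If $r=\|y-x\|_x<1$, then $y\in\operatorname{int}Q$ and
$$(1-r)^2\nabla^2\varphi_Q(x)\preceq\nabla^2\varphi_Q(y)\preceq(1-r)^{-2}\nabla^2\varphi_Q(x).$$

**(F2)** A real log-concave random variable $\psi$ satisfies
$$\Pr\big(\psi\ge\mathbb E\psi+\tau\sqrt{\operatorname{Var}\psi}\big)\ge1/e-\tau\qquad(\tau\ge0).$$
This is the approximate Grünbaum inequality; see Dong et al. (2022, Theorem 2.14).

### A.1 Initialization

**Lemma A.1.** With $2d$ LMO calls one can find the affine hull of $\mathcal X$. If its dimension is $n\ge1$, the same calls yield a polytope $Q_0\subseteq\mathcal X$ of dimension $n$, a point $x_0$ in its relative interior, and $\theta\in[(1+D/R)^{-1},1]$. These satisfy $\|x_0-x_{\rm in}\|\le R$ and
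$$
\varphi_{Q_0}(x_0)-\varphi_Q(x)\le n\ln(2n/\theta)
$$
for every polytope $Q_0\subseteq Q\subseteq\mathcal X$ and every $x$ in its relative interior.

*Proof.* Build a list of $d$ vectors as follows. Choose a unit vector $e$ orthogonal to the current list, and find a maximizer $v^+$ and a minimizer $v^-$ of $\langle e,\cdot\rangle$ on $\mathcal X$. If $\langle e,v^+-v^-\rangle=0$, append $e$. Otherwise append $b=v^+-v^-$ and record $(e,v^\pm,b)$.

The final list is linearly independent. Each appended $e$ is orthogonal to $\mathcal X-\mathcal X$, and each $b$ belongs to $\mathcal X-\mathcal X$. Hence the recorded vectors $b_1,\dots,b_n$ form a basis of the direction space of $\mathcal X$. Project the recorded $e_i$ onto that space. The matrix $(\langle e_i,b_j\rangle)$ is triangular, with positive diagonal entries $\ell_i=\langle e_i,b_i\rangle$.

Let $\bar v$ be the mean of the $2n$ points $v_i^\pm$, and set
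$$
Q_0=\operatorname{conv}\{x_{\rm in},v_1^\pm,\dots,v_n^\pm\},\qquad
\theta=\frac{R}{R+\|\bar v-x_{\rm in}\|},\qquad
x_0=(1-\theta)x_{\rm in}+\theta\bar v .
$$
Normalize $dw$ so that the numbers $\langle w,b_j\rangle$ are standard coordinates. This shifts every $\varphi_Q$ by the same constant. Since $Q_0\supseteq x_0+\frac{\theta}{2n}\sum_j[-b_j,b_j]$,
$$
e^{\varphi_{Q_0}(x_0)}\le\int\exp\Big(-\frac{\theta}{2n}\sum_j|\langle w,b_j\rangle|\Big)dw=(4n/\theta)^n .
$$
For $w=\sum_i\tau_ie_i$ and $v,x\in\mathcal X$, we have $\langle w,v-x\rangle\le\sum_i|\tau_i|\ell_i$. Also $dw=\prod_i\ell_i\,d\tau$. Therefore $e^{\varphi_Q(x)}\ge2^n$. ∎

### A.2 The model and the effect of a cut

**Lemma A.2.** Fix $Q$ and an anchor satisfying (4). Let $U=\{x:\|x-\bar x\|_H\le2\rho\}$. Then $U\subset\operatorname{int}Q$, and the following hold for all $x,x'\in U$.

(i) $\varphi_Q(x)\le\varphi_Q(\bar x)+P(x)+\omega$. If $\|x-\bar x\|_H\ge\rho$, the last term can be replaced by $-\omega$.

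(ii) If $\langle\nabla P(x'),v-x'\rangle>12n$ and $Q'=\operatorname{conv}(Q\cup\{v\})$, then $\varphi_{Q'}(x)\le\varphi_Q(x)-0.1$.

*Proof.* Put $r=\|x-\bar x\|_H$. By (4), $\|x-\bar x\|_\Sigma\le r/2\le0.01$. By (F1), $U\subset\operatorname{int}Q$ and $0.98\,\Sigma\preceq\nabla^2\varphi_Q\preceq1.03\,\Sigma$ on $U$.

(i) Taylor's formula and (4) give
$$
\varphi_Q(x)-\varphi_Q(\bar x)-P(x)\le\frac\rho4\cdot\frac r2+\frac{1.03}{2}\cdot\frac{r^2}4-\frac{r^2}2\le\frac{\rho r}8-\frac{r^2}4 .
$$
The right side is always at most $\omega$. It is at most $-\omega$ when $r\ge\rho$.

(ii) Let $q=\nabla P(x')=p+H(x'-\bar x)$. We have
$$\|H(x'-\bar x)\|_{\Sigma^{-1}}\le3\|x'-\bar x\|_H\le6\rho,\qquad
\|\nabla\varphi_Q(x)-\nabla\varphi_Q(\bar x)\|_{\Sigma^{-1}}\le1.03\rho .$$
Together with (4) and the Hessian bounds, these give
$$
\|q-\nabla\varphi_Q(x)\|_x^*\le0.08,\qquad\|x'-x\|_x\le0.03 .
$$
Thus $|\langle q,x'-x\rangle|\le0.03(\sqrt n+0.08)\le n$, and so $\langle q,v-x\rangle>11n$.

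Let $h(w)=\max_{v'\in Q}\langle w,v'-x\rangle$, and draw $w$ from the log-concave density proportional to $e^{-h(w)}$. Its mean is $\nabla\varphi_Q(x)$ and its covariance is $\nabla^2\varphi_Q(x)$. The variable $\psi=\langle w,v-x\rangle$ therefore satisfies
$$
\mathbb E\psi+0.08\sqrt{\operatorname{Var}\psi}\ge\langle q,v-x\rangle>11n .
$$
By (F2), $\Pr(\psi\ge11n)\ge1/e-0.08$.

Homogeneity gives $\int e^{-\tau h}=\tau^{-n}\int e^{-h}$. Differentiating at $\tau=1$ yields $\mathbb Eh=n$. Since $h\ge0$, Markov's inequality gives $\Pr(h>10n)\le0.1$. Hence $\psi-h\ge1$ with probability at least $0.18$, and
$$
e^{\varphi_{Q'}(x)-\varphi_Q(x)}=\mathbb E\,e^{-(\psi-h)_+}\le1-0.18(1-1/e)<e^{-0.1}.\qquad∎
$$

### A.3 One potential for all rounds

An *event* is any of the following:

- a cut;
- an accepted substep with $\eta<\bar\eta$;
- an anchoring triggered by $\|x-\bar x\|_H>\rho$.

Let $W$ be the number of events and $T$ the number of epochs. Under modification (a), let $W'$ count the epochs whose Step 3 answer satisfies $\|z_k-\bar y\|>t$. Otherwise put $W'=0$.

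**Lemma A.3.** For arbitrary requests, Algorithm 1 terminates, with or without modifications (a) and (b). All its states $x$ lie in $\mathcal X$. At the end of every epoch, with $\mathcal E$ summed over the accepted rounds,
$$
\mathcal E(u)\le\beta(N-\omega W)\qquad(u\in\mathcal X),\tag{9}
$$
$$
T\le\frac K{m+1}+1+\Lambda+W+W' .\tag{10}
$$
It makes at most $2T+\Lambda+W$ tests and executes at most $K+mW$ rounds.

*Proof.* **Step 1: Feasibility.** Every substep starts within $H$-distance $\rho$ of the anchor and has $H$-length at most $\rho$. It therefore ends in $U\subset Q\subseteq\mathcal X$, whether or not it is accepted.

**Step 2: One substep.** Consider an accepted substep $s=s(\eta)$ of round $k$. Put
$$\zeta=x^++s/\eta,\qquad \pi=\eta A/a_k .$$
Then $A^+x^+=Ax+a_k\pi\zeta$. So the weights $\pi$ of a round sum to one, and $z_k=\sum\pi\zeta$.

Equation (5) says that $q=\kappa(c_k-\zeta)$. Since $\gamma_k\pi/\kappa=\beta\eta$ and $P$ is quadratic,
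$$
\frac{\gamma_k\pi}{\beta}\langle c_k-\zeta,u-\zeta\rangle
=\eta\langle q,u-x^+\rangle-\big(P(x^+)-P(x)\big)-\tfrac12\|s\|_H^2 .\tag{11}
$$
If $\eta<\bar\eta$, then $\|s(2\eta)\|_H>\rho$. Passing from $2\eta$ to $\eta$ at most doubles the multiple of $I$ in (5). Diagonalizing $H$ shows that $\|s\|_H\ge\rho/2$, that is, $\frac12\|s\|_H^2\ge\omega$.

**Step 3: Summation.** Track $\Psi=\varphi_Q(\bar x)+P(x)$ along the accepted states. A substep changes $\Psi$ by $P(x^+)-P(x)$. An anchoring triggered by distance lowers it by at least $\omega$, by Lemma A.2(i).

Substeps that are tested together share one anchor and one polytope. If their test fails, one of them satisfies $\langle q_j,v-x_j^+\rangle>12n$. Both $x_j^+$ and the restored point lie in $U$. By both parts of Lemma A.2, the cut lowers $\Psi$ by at least $0.1-\omega\ge\omega$.

By Lemmas A.1 and A.2(i), the initial value of $\Psi$ exceeds any later value by at most $n\ln(2n/\theta)+\omega$.

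If a test passes, then (6) holds with any $u\in\mathcal X$ in place of $v$. Since $\eta\le\log_2(1+\eta)$ on $[0,1]$, the accepted values of $\eta$ sum to at most $\Lambda$. Summing (11) gives, at any time,
$$
\sum_{\text{accepted}}\gamma_k\pi\langle c_k-\zeta,u-\zeta\rangle\le\beta(N-\omega W).\tag{12}
$$
The function $z\mapsto\langle c_k-z,u-z\rangle$ is convex. Jensen's inequality within each round proves (9).

**Step 4: Counting.** At most $\Lambda$ accepted substeps have $\eta=1$. Consider an epoch with no event and no such substep. It reaches Step 3 of the algorithm, where the first substep is accepted with $\eta=\bar\eta<1$ and triggers no anchoring. That round was therefore easy.

So speculation stopped for one of three other reasons: $m$ rounds had been executed, round $K$ was next, or rule (a) applied. These cases account for at most $K/(m+1)$, $1$ and $W'$ epochs, respectively. This proves (10).

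Each epoch has at most one joint test and one individual test that completes a round. Any other test yields a cut, an accepted substep with $\eta<\bar\eta$, or an accepted substep with $\eta=1$. This bounds the number of tests. Each cut discards at most $m$ rounds, which bounds the number of rounds.

**Step 5: Termination.** At most $K$ requests ever appear in (12), and $\langle c_k-\zeta,u-\zeta\rangle\ge-\|c_k-u\|^2/4$. Hence the left side of (12) is bounded below along any run, and $W$ is finite. Since $W'\le K$, Step 4 shows that the run is finite. ∎

## B Proofs of the guarantees in Table 1

### B.1 Proof of Theorem 3.1

Inequality (9) with $\beta=B/N$ gives $\mathcal E(u)\le B-\omega BW/N$ for all $u\in\mathcal X$. In particular $\mathcal E\le B$, and the hypothesis forces $W\le2N/\omega$.

The choice of $m$ gives $mW\le K$ and $K/(m+1)\le2N/\omega$. By Lemma A.3, there are at most $2K$ rounds and $O(N)$ tests. ∎

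### B.2 Inequalities for the outer method

From now on $A_0=R^2/V$. In every application below, $A_K=O(R^2/\varepsilon)$, so $N=O(d\mathcal L)$.

In (7) we have $y_{k-1}-(z_k-\delta_k)=c_k-z_k+a_kg_k/\gamma_k$. Take the inner product with $\gamma_k(z_k-u)$ and expand the squares. For arbitrary vectors $g_k$, this gives
$$
\begin{aligned}
a_k\langle g_k,z_k-u\rangle={}&\gamma_k\langle c_k-z_k,u-z_k\rangle
+\frac{\gamma_k}2\big(\|y_{k-1}-u\|^2-\|z_k-\delta_k-u\|^2\big)\\
&+\frac{\gamma_k}2\big(\|\delta_k\|^2-\|z_k-y_{k-1}\|^2\big).
\end{aligned}\tag{13}
$$

Under Assumption 3.2, write $\Delta_k=f(x_k)-f_\star$ and $\mathcal D_k=D_f(x_{k-1},x_k)$. Then $A_0\Delta_0\le R^2$ and $\|x_0-x_\star\|\le2R$. The identity $a_k(z_k-x_k)=A_{k-1}(x_k-x_{k-1})$ and $\mu$-strong convexity, with $\mu=0$ allowed, give
$$
a_k\langle\nabla f(x_k),z_k-x_\star\rangle\ge A_k\Delta_k-A_{k-1}\Delta_{k-1}+A_{k-1}\mathcal D_k+\frac{\mu a_k}2\|x_k-x_\star\|^2 .\tag{14}
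$$

Averaging (2) over the two orders of its arguments and applying Young's inequality gives $\|\nabla f(x)-\nabla f(y)\|^2\le L^2\|x-y\|^2+2M^2$. Since $\|x_1-x_0\|\le\|z_1-y_0\|$, we obtain
$$
\|\nabla f(x_k)-\nabla f(x_{k-1})\|^2\le
\begin{cases}
L^2\|z_1-y_0\|^2+2M^2,&k=1,\\
2L\mathcal D_k+M^2,&k\ge2 .
\end{cases}\tag{15}
$$

### B.3 Proof of Theorem 3.2

Suppose that the weights satisfy
$$
La_1\le1,\qquad La_k^2\le\gamma_kA_{k-1}\ \ (k\ge2),\qquad M^2\sum_ka_k^2\le R^2 .\tag{16}
$$
By convexity of the squared norm,
$$
\gamma_{k+1}\|y_k-x_\star\|^2\le\gamma_k\|z_k-\delta_k-x_\star\|^2+\mu a_k\|x_k-x_\star\|^2 .
$$
Combine this with (13) and (14), and sum over $k$. By (15) and (16), the term $\gamma_k\|\delta_k\|^2/2$ is at most $\frac12\|z_1-y_0\|^2+a_1^2M^2$ for $k=1$. For $k\ge2$ it is at most $A_{k-1}\mathcal D_k+a_k^2M^2$. Thus every answer sequence with feasible averages satisfies
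$$
0\le A_K\Delta_K\le A_0\Delta_0+\tfrac12\|x_0-x_\star\|^2+R^2+\mathcal E(x_\star)\le4R^2+\mathcal E(x_\star).
$$
Theorem 3.1 applies with $B=4R^2$ and yields $\Delta_K\le8R^2/A_K$. It remains to choose the weights.

(i) Take $a_k=\alpha k$ with $\alpha=16R^2/(\varepsilon K^2)$. The choice of $K$ gives $L\alpha\le1/4$ and $M^2\alpha^2K^3\le R^2$. Since $A_{k-1}\ge\alpha k^2/4$ for $k\ge2$, condition (16) holds. Also $8R^2/\varepsilon\le A_K-A_0\le16R^2/\varepsilon$.

(ii) Take $a_1=1/L$ and $a_k=\sqrt{\gamma_kA_{k-1}/L}$ for $k\ge2$. Then (16) holds. Since $\mu A_0\le1$ and $A_1\ge1/L$, we have $\mu A_{k-1}\le\gamma_k\le2LA_{k-1}$ for $k\ge2$. Therefore
$$1+\sqrt{\mu/L}\le A_k/A_{k-1}\le1+\sqrt2 .$$
Let $K$ be the first index with $A_K\ge8R^2/\varepsilon$. The lower growth bound gives the stated bound on $K$. Since $A_1\le2/L<8R^2/\varepsilon$, the upper growth bound gives $A_K\le20R^2/\varepsilon$. ∎

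### B.4 Proof of Theorem 3.3

**Step 1: Parameters.** Set
$$
\beta=t^2=\frac{R^2}N,\qquad m=\Big\lfloor\frac KN\Big\rfloor,\qquad\lambda=\frac\omega{24},\qquad a_k=\alpha k,\qquad\alpha=\frac{14R^2}{\varepsilon K^2}.
$$
Let $K$ be the smallest positive integer for which
$$
24L\alpha\le1,\qquad Ka_K^2(M^2+\sigma^2)\le\lambda^2R^2 .\tag{17}
$$
Then $K$ has the order claimed in the theorem, and $7R^2/\varepsilon\le A_K-A_0\le14R^2/\varepsilon$. Also
$$
ma_K^2\sigma^2\le\lambda^2t^2 .\tag{18}
$$

We first stop the run after at most $T_0$ epochs. The number of samples is then bounded, so all quantities below are integrable; for $W$ this follows from (9). Let $\hat k\le K$ be the number of accepted rounds.

**Step 2: One successful epoch.** Let $I$ consist of $J$ and the round executed in Step 3 of the algorithm. For that last round, put $g_k'=g_k$. Define
$$\xi_k=g_k-\nabla f(x_k),\qquad\xi_k'=g_k'-\nabla f(x_k).$$
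Let $y$ be the value just before the update (8), and put
$$
S=\bar y-y,\qquad r=\sum_{k\in J}a_k(\xi_k'-\xi_k),\qquad
\Gamma=\sum_{k\in J}a_k\langle\xi_k'-\xi_k,z_k-\bar y\rangle .
$$
Sum (13) over $I$ with $u=x_\star$. The distance terms telescope to $\langle S,\bar y-x_\star\rangle-\frac12\|S\|^2$. Replacing $g_k$ by $g_k'$ on the left adds $\langle r,\bar y-x_\star\rangle+\Gamma$.

Since $\bar y^+=\bar y-(S+r)/2$ and $\|S+r\|^2\le\frac32\|S\|^2+3\|r\|^2$,
$$
\langle S+r,\bar y-x_\star\rangle-\tfrac12\|S\|^2
\le\|\bar y-x_\star\|^2-\|\bar y^+-x_\star\|^2-\tfrac18\|S\|^2+\|r\|^2 .
$$
If the epoch is counted by $W'$, its last round has $y=z_k-\delta_k$ and $\|z_k-\bar y\|>t$. In that case $\|S\|^2\ge t^2/2-\|\delta_k\|^2$. Let $\chi\in\{0,1\}$ indicate this case, and let $\mathcal E_I$ be the part of $\mathcal E$ indexed by $I$. Then
$$
\begin{aligned}
\sum_{k\in I}a_k\langle g_k',z_k-x_\star\rangle\le{}&\mathcal E_I(x_\star)+\|\bar y-x_\star\|^2-\|\bar y^+-x_\star\|^2-\frac{t^2}{16}\chi\\
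&+\sum_{k\in I}\Big(\|\delta_k\|^2-\tfrac12\|z_k-y_{k-1}\|^2\Big)+\|r\|^2+|\Gamma| .
\end{aligned}\tag{19}
$$

**Step 3: Summation.** We have
$$\|\delta_k\|^2\le3a_k^2\big(\|\nabla f(x_k)-\nabla f(x_{k-1})\|^2+\|\xi_k\|^2+\|\xi_{k-1}\|^2\big).$$
By (17), $3L^2a_1^2\le\frac12$, and $6La_k^2\le A_{k-1}$ for $k\ge2$.

Let $\Xi$ be the sum of $\|\xi_k\|^2$ over the initial sample and all executed rounds, including discarded ones. Sum (19) over the successful epochs, and use (9), (14) and (15). This gives
$$
\begin{aligned}
A_{\hat k}\Delta_{\hat k}+\omega t^2(W+W')\le{}&6R^2+6Ka_K^2M^2+6a_K^2\,\Xi\\
&+\sum_{\text{successful}}\big(\|r\|^2+|\Gamma|\big)-\sum_{k\le\hat k}a_k\langle\xi_k',z_k-x_\star\rangle .
\end{aligned}\tag{20}
$$

**Step 4: Expectations.** Each $\xi_k'$ is drawn after round $k$ has been irrevocably accepted and $z_k$ is known. By (1), $z_k$ is bounded. Hence the last sum in (20) has mean zero.

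The decision to draw a sample precedes that sample. By Lemma A.3, $\mathbb E\,\Xi\le\sigma^2(2K+m\,\mathbb EW)$. By (17) and (18),
$$
6Ka_K^2M^2+6a_K^2\,\mathbb E\,\Xi\le12\lambda^2R^2+6\lambda^2t^2\,\mathbb EW .
$$

Now condition on the start of an epoch, but not on its success. Both $z_k$ and the event $\{k\in J\}$ are determined before $\xi_k$ is drawn. Moreover, $|J|\le m$ and $\|z_k-\bar y\|\le t$ for $k\in J$. Orthogonality of martingale differences and (18) give
$$
\mathbb E\Big\|\sum_{J}a_k\xi_k\Big\|^2\le\lambda^2t^2,\qquad
\mathbb E\Big|\sum_Ja_k\langle\xi_k,z_k-\bar y\rangle\Big|\le\lambda t^2 .
$$
The same bounds hold for $\xi_k'$, taken to be zero if the epoch fails. Restricting nonnegative quantities to the event of success can only reduce their expectations. So each epoch contributes at most $(4\lambda^2+2\lambda)t^2\le6\lambda t^2$ in conditional expectation to the first sum in (20).

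By (10), $T\le2N+W+W'$. Taking expectations in (20) yields
$$
\mathbb E[A_{\hat k}\Delta_{\hat k}]+\omega t^2\,\mathbb E[W+W']\le(6+24\lambda)R^2+12\lambda t^2\,\mathbb E[W+W'] .
$$

**Step 5: Conclusion.** We have $12\lambda=\omega/2$ and $\Delta_{\hat k}\ge0$. Rearrange and let $T_0\to\infty$. The run terminates by Lemma A.3, so Fatou's lemma gives
$$
A_K\,\mathbb E\Delta_K+\frac{\omega R^2}{2N}\,\mathbb E[W+W']\le7R^2 .
$$
Thus $\mathbb E\Delta_K\le\varepsilon$ and $\mathbb E[W+W']\le14N/\omega$. By Lemma A.3, the expected number of tests is $O(N)$. The number of samples is at most $1+2K+mW$, whose expectation is $O(K)$. ∎

### B.5 Proof of Theorem 3.4

Use (7) with $\mu=0$, $a_k=1/(2L)$ and $g_k=F(z_k)$, where $z_0=x_0$ and $\delta_0=0$. Since $z_{k-1}=y_{k-1}+\delta_{k-1}$,
$$
\|\delta_k\|^2\le\tfrac14\|z_k-z_{k-1}\|^2\le\tfrac12\|z_k-y_{k-1}\|^2+\tfrac12\|\delta_{k-1}\|^2 .
$$
Hence $\sum_k\|\delta_k\|^2\le\sum_k\|z_k-y_{k-1}\|^2$.

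Let $u\in\mathcal X\cap\mathbb B(x_{\rm in},R)$. Then $\|x_0-u\|\le2R$ and $|\langle F(u),x_0-u\rangle|\le4V$. Monotonicity and (13) give
$$
A_K\langle F(u),x_K-u\rangle\le A_0\langle F(u),x_0-u\rangle+\sum_ka_k\langle g_k,z_k-u\rangle\le6R^2+\mathcal E(u).
$$
At $u=x_\star$, the left side is nonnegative whenever $x_K\in\mathcal X$. Theorem 3.1 therefore applies with $B=6R^2$, and
$$\langle F(u),x_K-u\rangle\le12R^2/A_K\le24LR^2/K .$$
Take $K=\lceil24LR^2/\varepsilon\rceil$. ∎

## C Proof of the lower bounds

In both examples $\mathcal X$ is a polytope and the LMO returns vertices. Let $\mathcal X'$ be the convex hull of the starting point and the returned vertices. The same oracle answers are valid for $\mathcal X'$. A correct deterministic method must therefore output points of $\mathcal X'$.

**(i)** Let $e_1,\dots,e_d$ be the standard basis. Take
$$
\mathcal X=\operatorname{conv}\{0,R\sqrt d\,e_1,\dots,R\sqrt d\,e_d\},\qquad x_{\rm in}=0,\qquad
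f(x)=\frac L2\Big\|x-\frac R{\sqrt d}\mathbf 1\Big\|^2 .
$$
Then $f_\star=0$. The bounds $R$ and $V=2LR^2$ are also valid for $\mathcal X'$, because $0\in\mathcal X'$, projection is nonexpansive, and $f\ge0$.

After at most $d/2$ calls, every point of $\mathcal X'$ has at least $d/2$ zero coordinates. Its objective value is thus at least $LR^2/4$.

**(ii)** Put $\vartheta=\pi/(2K+2)$ and $p_k=-(\cos k\vartheta,\sin k\vartheta)$ for $0\le k\le K$. Let $S\subset\mathbb R^{d-2}$ be a simplex with $d-1$ vertices and centroid $0$. Take
$$\mathcal X=\operatorname{conv}\{p_0,\dots,p_K\}\times S,$$
let $f$ be the second coordinate, and use the constant radius $\|p_1-p_0\|$.

We claim that BroxGD, started at $(p_0,0)$, has iterates $x_k=(p_k,0)$. For $k<K$, both coordinates of $p_{k+1}$ are negative. The vector $p_{k+1}-p_k$ has a positive first coordinate and a negative second coordinate. So $-\nabla f$ is a combination of $x_{k+1}$ and $x_{k+1}-x_k$ with positive coefficients.

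The point $x_{k+1}$ maximizes $\langle x_{k+1},\cdot\rangle$ over $\mathcal X$. It uniquely maximizes $\langle x_{k+1}-x_k,\cdot\rangle$ over the local ball. It is therefore the unique BroxGD step from $x_k$.

For $k\ge1$, the point $x_k$ lies in the relative interior of the simplicial face $\{p_k\}\times S$. It belongs to $\mathcal X'$ only if all $d-1$ vertices of that face have been returned. These $K$ faces are disjoint, so at least $K(d-1)$ calls are needed. ∎
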